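# Fewer Fourier Features than Clusters: A Tight Bound for RBF Spectral Clustering of Bounded Data with an Eigengap

Claude

*Autonomous unpublished manuscript*

***Abstract*—The SV clustering algorithm of Chitta, Jin and Jain approximates *k*-means on the top $C$ eigenvectors of a kernel matrix by using the singular vectors of random Fourier features. Their guarantee requires $\Omega(C^2)$ Fourier components, and the algorithm is not defined with fewer than $C/2$. We determine how many components the underlying problem needs. Consider the RBF kernel, data of bounded diameter, a fixed additive accuracy in the normalized objective, and an eigengap of at least $g/C$ for a sufficiently small constant $g$. We prove that $\Theta(C/\log^2 C)$ components are necessary and sufficient as $C\to\infty$. The upper bound uses ordinary random Fourier features and is independent of the size and dimension of the data, although its algorithm is not computationally efficient. The lower bound holds for every algorithm that reads the data through a data-independent linear sketch. It shows that such an algorithm can score almost zero on data whose spectral embedding is almost perfectly clustered.**

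***Keywords*—Spectral clustering, Random Fourier features, Eigengap, Lower bounds**

## I. Introduction

Random Fourier features [2] replace an $n\times n$ kernel matrix by $2m$ explicit coordinates per data point, where $m$ is the number of Fourier components. Chitta, Jin and Jain [1] proposed two ways to cluster these coordinates. RFF clustering applies *k*-means to them directly. SV clustering, the method they recommend, first extracts the top $C$ singular vectors, where $C$ is the number of clusters. Its target is a spectral clustering problem, namely *k*-means on the top $C$ eigenvectors of the kernel matrix.

Theorem 3 of [1] assumes that the gap after the $C$-th eigenvalue is at least of order $1/\sqrt m$. This gap never exceeds $1/C$, so the assumption forces $m=\Omega(C^2)$. When the gap is of order $1/C$, a standard perturbation bound shows that $m=O(C)$ already gives any fixed accuracy in the objective (Section III). No further progress is possible for SV clustering, because a feature matrix with $2m<C$ does not have $C$ nonzero singular values.

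In this paper, we show that the problem can be solved below this rank barrier, and we find how far below. For the RBF kernel, bounded diameter, an eigengap of order $1/C$ and fixed accuracy, we give an algorithm that uses $O(C/\log^2C)$ components. Its features span a space of dimension $o(C)$, yet it estimates the objective value of every partition. We then construct data sets, with eigengap a small constant times $1/C$, on which a small multiple of $C/\log^2C$ components is useless. This remains true for any data-independent choice of frequencies and any amount of computation.

Section II reviews earlier work and Section III defines the problem. The upper and lower bounds are stated in Sections IV and V, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

For the kernel *k*-means objective, Cheng et al. [3], building on [4], showed that polylogarithmically many components in $C$ suffice for analytic kernels. That objective is linear in the kernel matrix. The spectral objective is not, and their result does not apply to it. Analyses of kernel PCA with random features [5], [6] use eigenvectors of the approximate kernel, so they face the rank barrier. The lower bounds of Avron et al. [7] concern the standard approximation of the kernel matrix and do not cover arbitrary algorithms. Compressive spectral clustering [8] applies polynomial filters to a few random vectors, but it multiplies repeatedly by the full matrix. For our problem, we know of no earlier guarantee with $o(C)$ components and no earlier lower bound polynomial in $C$ that covers all algorithms.

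Our methods come from estimation with few samples. Polynomial approximation and its dual, moment matching, give logarithmic savings for support size estimation [9]. Kong and Valiant [10], [11] estimate powers of a covariance matrix by products over distinct samples, and [11] also proves lower bounds. Their samples are linear images of vectors with independent coordinates, and their error bounds lose a factor $k^{O(k)}$ at degree $k$. Fourier features do not have this form, and a tight result requires a loss of only $e^{O(k)}$.

Removing the large eigenvalues before estimating moments is a strategy used in quantum spectrum estimation [12]. Squared logarithmic savings and corresponding lower bounds have recently been obtained there [13]–[15]. Those results concern eigenvalues, whereas clustering requires entries of a spectral projection. Our lower bound also uses El Karoui's linearization of kernel matrices [16] and the second moment calculation for spiked Wishart models [17].

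## III. Background

**Spectral clustering:** We measure distances in units of the kernel width, so that $\kappa(x,y)=\exp(-|x-y|^2/2)$. Given $n>C$ points in $\mathbb R^d$, let $K=\frac1n[\kappa(x,y)]$, with rows and columns indexed by the points. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ sum to 1. Let $V_C$ contain the top $C$ eigenvectors, and put $\Pi=V_CV_C^\top$. We write $\|\cdot\|$ for the operator norm and $|\cdot|_F$ for the Frobenius norm.

For a partition $Z$ into $C$ nonempty clusters, let $P_Z$ be the orthogonal projection onto the vectors that are constant on each cluster. Define the *score*
$$F(Z)=\frac1C\operatorname{tr}(P_Z\Pi)\in[0,1],\qquad F^*=\max_ZF(Z).\tag{1}$$
The *k*-means error of $Z$ on the rows of $V_C$ is $C(1-F(Z))$. Maximizing $F$ is therefore problem (10) of [1], with the membership matrix normalized as *k*-means requires.

Let $\mathcal D(C,g,R)$ be the class of data sets, of any size and dimension, with
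$$\text{diameter}\le R\qquad\text{and}\qquad\lambda_C-\lambda_{C+1}\ge g/C .$$
Since $\lambda_C\le1/C$, this is a gap of the largest possible order.

**Random Fourier features:** A Fourier component is a vector $w\sim\mathcal N(0,I_d)$. Its cosine and sine features are the real and imaginary parts of
$$a(w)=n^{-1/2}\big(e^{\mathrm i w^\top x}\big)_x\in\mathbb C^n,\qquad |a(w)|=1,\qquad \mathrm E\,aa^*=K .$$
Theorem 1 of [1] shows that $m$ components approximate $K$ within $O(1/\sqrt m)$ in Frobenius norm. By the Davis–Kahan theorem [18], the top singular vectors then approximate $\Pi$ within $O(C/(g\sqrt m))$. Since $|P_Z|_F=\sqrt C$, SV clustering attains score $F^*-O(\sqrt{C/m}/g)$. This is the $O(C)$ baseline that we improve.

## IV. Clustering with Fewer Components than Clusters

The projection $\Pi$ is a step function of $K$, and powers of $K$ have unbiased estimates. We therefore approximate the step by a polynomial. To keep its degree low, we first project away $O(m)$ directions so that the remaining eigenvalues are $O(1/m)$. A polynomial of degree $k=O(\sqrt{C/m})$ then resolves a step at scale $1/C$. We show that degrees up to a small multiple of $\log C$ can be estimated, which leads to $m\asymp C/\log^2C$.

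The algorithm uses 18 independent batches of $m$ components. Let $\beta=c_1/m$ and $B=C\beta$, where $c_1$ is the constant of Lemma 2. Given an orthogonal projection $Q$ and a batch $w_1,\dots,w_m$, put $b(w)=Qa(w)$ and
$$\widehat A_j=\beta^{-j}\operatorname*{avg}_{i_1,\dots,i_j\ \text{distinct}}\ b(w_{i_1})b(w_{i_1})^*\cdots b(w_{i_j})b(w_{i_j})^*.\tag{2}$$
The average is over ordered tuples. It is unbiased for $A^j$, where $A=QKQ/\beta$. If $p$ is a real polynomial with $p(Bz)=\sum_{j=1}^k\alpha_jz^j$, then $\widehat p=\operatorname{Re}\sum_j\alpha_j\widehat A_j$ is unbiased for $p(CQKQ)$.

The location of the gap is unknown, so we try each multiple $t$ of $g/2$ in $(0,1]$. Let $f_t$ be 0 on $[0,t]$, 1 on $[t+g/2,\infty)$, and linear in between. With $\eta=\varepsilon^2/100$, the Appendix constructs polynomials $p_t,q_t$ of degree at most $k=O(\sqrt B)$ such that
$$|f_t(z)-p_t(z)|\le\eta\sqrt z,\qquad|f_t(z)-q_t(z)|\le\eta z\qquad(0\le z\le B).\tag{3}$$

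---

**Algorithm 1** Polynomial filter clustering

**Input:** the features of batches $0,\dots,17$, and the parameters $C,g,R,\varepsilon,\delta$.

**Output:** a partition into $C$ clusters.

1. Move one data point to the origin, by dividing each $a(w)$ by its phase at that point.
2. Let $\widehat\mu_x$ be the mean of $\cos(w^\top x)$ over batch 0, clipped to $[e^{-R^2/2},1]$, and let $\widehat D=\operatorname{diag}(\widehat\mu_x^{-3})$. Let $Q$ project onto the orthogonal complement of the real and imaginary parts of the vectors $\widehat Da(2w)$, for $w$ in batch 0. (The entries of $\sqrt n\,a(2w)$ are the squares of those of $\sqrt n\,a(w)$.)
3. Using batch 1, choose $t$ to minimize $|\operatorname{tr}\widehat q_t-C|$.
4. Let $S_{xy}$ be the median of $\frac nC(\widehat p_t)_{xy}$ over batches $1,\dots,17$, clipped to $[-1/g,1/g]$.
5. Return a partition $Z$ that maximizes $\operatorname{tr}(P_ZS)$.

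---

**Theorem 1:** Fix $g,\varepsilon,\delta\in(0,1)$ and $R>0$. There is a constant $c$ such that the following holds for all sufficiently large $C$, with $m=\lceil cC/\ln^2C\rceil$. For every data set in $\mathcal D(C,g,R)$, with probability at least $1-\delta$,
$$\max_Z\Big|\tfrac1n\operatorname{tr}(P_ZS)-F(Z)\Big|\le\varepsilon/2 .$$
In particular, Algorithm 1 returns a partition with $F(Z)\ge F^*-\varepsilon$.

**Computational Complexity:** Theorem 1 concerns the number of components. Evaluating (2) directly takes $n^2C^{O(\log C)}$ time, and the last step is an exact optimization over partitions, as in the theorems of [1]. We have not optimized the constants and do not propose the algorithm for practical use.

## V. A Matching Lower Bound

A *sketching algorithm with $m$ components* draws a matrix $W\in\mathbb R^{d\times m}$ from any distribution that depends only on $n$, $d$ and $C$. It observes $W$ and $W^\top x$ for every data point $x$, and it outputs a partition, possibly at random. This model includes RFF clustering, SV clustering and Algorithm 1. It also allows dependent or deterministic frequencies.

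**Theorem 2:** Fix $\varepsilon\in(0,1)$ and $R>0$. There are constants $g,c>0$ such that the following holds for all sufficiently large $C$. For every sketching algorithm with $m\le cC/\ln^2C$ components, there is a data set in $\mathcal D(C,g,R)$, of size and dimension polynomial in $C$, on which
$$\lambda_{C+1}\le\varepsilon\lambda_C,\qquad F^*\ge1-\varepsilon,\qquad\mathrm E\,F(\text{output})\le\varepsilon .$$

The data set is a grid with a constant number of axes and $C$ positions on each axis. Every axis defines a partition into $C$ clusters. One hidden axis accounts for almost all of the top $C$ eigenvectors. The others have few eigenvalues, which are larger and are chosen so that the first $\ln C$ moments agree across the axes in expectation. A sketch cannot tell which axis is the hidden one.

**Corollary 1:** Fix $\varepsilon\in(0,1)$, $R>0$, and $g>0$ sufficiently small in terms of $\varepsilon$ and $R$. The least number of components with which some algorithm attains $F(Z)\ge F^*-\varepsilon$ with probability $2/3$ on every data set in $\mathcal D(C,g,R)$ is
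$$\Theta(C/\log^2C).$$
This holds both for ordinary random Fourier features and for general sketching algorithms.

The corollary follows from Theorem 1 and from Theorem 2 applied with $(1-\varepsilon)/3$ in place of $\varepsilon$.

## VI. Conclusions

For the RBF kernel, bounded diameter, fixed accuracy and an eigengap that is a small constant times $1/C$, the spectral problem of [1] needs $\Theta(C/\log^2C)$ Fourier components. In this setting SV clustering uses more components than necessary by a factor of order $\log^2C$, and no data-independent choice of frequencies saves more.

We have not determined the dependence on $\varepsilon$, $g$ and $R$. We also do not know whether the saving persists for unbounded diameter or for other shift-invariant kernels, or whether the filter can be computed in polynomial time.

## Appendix: Proofs of Theorems

The letter $c$ denotes constants that depend only on the fixed parameters. Limits are taken as $C\to\infty$, and $\widetilde O$ hides powers of $\ln C$.

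### Proof of Theorem 1

After step 1, all points satisfy $|x|\le R$. Let $\|\cdot\|_p$ denote the $L^p$ norm for $w\sim\mathcal N(0,I_d)$, so that $\|v^*a\|_2^2=v^*Kv$.

The operator $U_\rho f(w)=\mathrm E_{w'}f(\rho w+\sqrt{1-\rho^2}\,w')$ multiplies the Hermite component of degree $j$ by $\rho^j$. Nelson's theorem [19] states that $\|U_\rho f\|_q\le\|f\|_p$ whenever $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$. For $\tau\ge1$, define
$$a_\tau(w)=\operatorname{diag}\big(e^{(\tau^2-1)|x|^2/2}\big)\,a(\tau w).$$
A Gaussian integral gives $U_{1/\tau}a_\tau=a$. Also, $|a_\tau|^2\le e^{(\tau^2-1)R^2}$.

**Lemma 1:** For $v\in\mathbb C^n$,

(i) $\|v^*a\|_2\le\|v^*a_2\|_{5/4}$;

(ii) $\|v^*a\|_4\le\|v^*a_2\|_2$;

(iii) $\|v^*a\|_6^6\le c\,\|v^*a\|_2^{11/2}$ if $|v|\le1$.

*Proof:* Parts (i) and (ii) are Nelson's theorem with $\rho=1/2$. For (iii), take $\tau=5^6$ and let $H_j$ be the Hermite components of $v^*a_\tau$. Nelson's theorem with $\rho^2=1/5$, followed by Hölder's inequality, gives
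$$\|v^*a\|_6^2\le\sum_j5^j\tau^{-2j}\|H_j\|_2^2=\sum_j(\tau^{-2j})^{11/12}\|H_j\|_2^2\le\|v^*a\|_2^{11/6}\,\|v^*a_\tau\|_2^{1/6}.$$
The last factor is bounded in terms of $R$. ∎

The next lemma must not lose a factor $\log m$. This is the reason for doubling the frequencies in step 2.

**Lemma 2:** There is $c_1=c_1(R,\delta)\ge2$ such that $\|QKQ\|\le c_1/m$ with probability at least $1-\delta/2$.

*Proof:* Let $u,u_1,\dots,u_m$ be i.i.d. vectors in the unit ball of $\mathbb R^n$. We first show that, with probability at least $1-\delta/6$,
$$(\mathrm E_u|v^\top u|^{5/4})^{4/5}\le c\,|v|/\sqrt m\qquad\text{for all }v\perp u_1,\dots,u_m.\tag{4}$$
We use the PAC-Bayes margin argument of [20]. For a $\{0,1\}$-valued loss with mean $\mathcal L$ and empirical mean $\widehat{\mathcal L}$, we have $\mathrm E\exp(m(\mathcal L/2-\widehat{\mathcal L}))\le1$. Fix a prior on the parameter of the loss. By Markov's inequality and the variational formula for relative entropy, with probability $1-\delta'$ every posterior satisfies
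$$\mathrm E_{\rm post}\mathcal L\le2\,\mathrm E_{\rm post}\widehat{\mathcal L}+\tfrac2m\big(\mathrm{KL}(\text{post}\,\|\,\text{prior})+\ln(1/\delta')\big).$$

For each $i\ge1$ with $\theta_i=2^i/\sqrt m\le1$, apply this to the loss $\mathbf 1\{|v'^\top u|>\theta_i\}$ with parameter $v'$. Take $\delta'=2^{-i}\delta/6$, the prior $\mathcal N(0,\sigma^2I)$ and the posterior $\mathcal N(v,\sigma^2I)$, where $\sigma^2=\theta_i^2/(4i)$.

If $|v|\le1$ and $v\perp u_1,\dots,u_m$, then $\mathrm E_{\rm post}\widehat{\mathcal L}\le2e^{-2i}$ and $\mathrm{KL}\le2im4^{-i}$. By symmetry of the Gaussian, $\mathrm E_{\rm post}\mathcal L\ge\frac12\Pr(|v^\top u|>\theta_i)$. Since $1/m\le4^{-i}$, we obtain
$$\Pr(|v^\top u|>\theta_i)\le c\,i\,4^{-i}.$$
This probability is zero when $\theta_i>1$. As $\sum_i2^{5i/4}\,i\,4^{-i}<\infty$, (4) follows.

Apply (4) to the real and imaginary parts of $a(2w)$. Let $\mu_x=e^{-|x|^2/2}$ and $\xi_x=\mu_x^3/\widehat\mu_x^3-1$. Since $\mathrm E(\widehat\mu_x-\mu_x)^2\le1/m$, Markov's inequality gives $\frac1n\sum_x\xi_x^2\le c/m$ with probability $1-\delta/6$.

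Now let $v$ be a real unit vector in the range of $Q$, and put $\tilde v_x=(1+\xi_x)v_x$. Then $\tilde v^\top a_2(w)=(\widehat Dv)^\top a(2w)$. The vector $\widehat Dv$ has bounded norm and is orthogonal to the sampled vectors. Lemma 1(i) and (4) therefore give $\|\tilde v^\top a\|_2\le c/\sqrt m$. By Cauchy–Schwarz, $|(\tilde v-v)^\top a(w)|^2\le\frac1n\sum_x\xi_x^2\le c/m$ for every $w$. Hence $v^\top Kv\le c/m$. ∎

From now on we condition on a $Q$ that satisfies Lemma 2, so that $0\preceq A\preceq I$.

**Lemma 3:** Let $1\le k\le\ln m$, with $m$ sufficiently large. There are weights $\chi_x\ge0$ with $\frac1n\sum_x\chi_x\le ck$ such that, for $1\le j\le k$ and all $x,y$,
$$\mathrm E\,\big|n(\widehat A_j-A^j)_{xy}\big|^2\le c\,k^6\,4^k\,m^{3/2}\chi_x\chi_y .$$

*Proof:* Define the *end factors* $\varphi_{x,i}(w)=\sqrt n\,(A^ib(w))_x$ and the weights $\chi_x=\sum_{i=0}^k\|\varphi_{x,i}\|_4^2$. By Lemma 1(ii),
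$$\tfrac1n\sum_x\|\varphi_{x,i}\|_4^2\le\mathrm E|A^iQa_2|^2\le e^{3R^2},$$
which bounds the mean weight.

An *edge factor* is a function $e(w,w')=b(w)^*A^ib(w')$ with $i\ge0$. With either argument fixed, it has the form $v^*a$ or its conjugate, where $v=Qv$ and $|v|\le1$. As a function of the other argument, it therefore satisfies
$$|e|\le1,\qquad\|e\|_2^2\le\beta,\qquad\|e\|_6^6\le c\beta^{11/4}.\tag{5}$$
Moreover, $|\mathrm E[f(w)b(w)]|\le\sqrt\beta\,\|f\|_2$ for every scalar function $f$. For independent $w,w'$, this gives
$$|\mathrm E\,f(w)e(w,w')f'(w')|\le\beta\,\|f\|_2\|f'\|_2.\tag{6}$$

*Step 1: Expansion.* Write $\mathrm E|n(\widehat A_j)_{xy}|^2$ as an average over two independent tuples in (2). Disjoint tuples contribute at most $|n(A^j)_{xy}|^2$.

An overlap of size $r\ge1$ is specified by its positions in the two tuples, in $\binom jr^2$ ways, and by a permutation $\pi$ of $[r]$. Each such pattern has probability at most $(2/m)^r$. Integrating out an unshared frequency replaces its factor by $A$. What remains is $\beta^{-2r}I_\pi$, where $I_\pi=\mathrm E[X\overline{X'}]$,
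$$X=\varphi_{x,i}(w_1)\,e_1(w_1,w_2)\cdots e_{r-1}(w_{r-1},w_r)\,\overline{\varphi_{y,i'}(w_r)},$$
and $X'$ is a product of the same form in the order $\pi(1),\dots,\pi(r)$. We regard $X$ and $X'$ as two paths on the vertex set $[r]$.

*Step 2: One path.* For any subset $\mathcal E$ of the edges of one path,
$$\mathrm E\Big[|\varphi_x|^2|\varphi_y|^2\prod_{e\in\mathcal E}|e|^2\Big]\le\chi_x\chi_y\,\beta^{|\mathcal E|-1/2},\tag{7}$$
where $\varphi_x,\varphi_y$ are its end factors. For $r=1$, this follows from Cauchy–Schwarz and $\beta\le1$.

For $r\ge2$, integrate the vertices in order, starting at the $y$ end. If the edge at that end belongs to $\mathcal E$, the first integral is at most $\|\varphi_y\|_4^2\|e\|_4^2\le\chi_y\beta^{1/2}$. Otherwise it is at most $\chi_y$. Each further edge of $\mathcal E$ contributes at most $\beta$, and the last vertex contributes at most $\chi_x$.

*Step 3: Cancellation between the paths.* Call an edge of the first path *broken* if its endpoints are not adjacent in the second path. Suppose there are $u$ broken edges. At most six of them touch an end vertex of either path, and we discard these.

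From the rest, select edges greedily. After each selection, discard the at most 16 edges of the first path that touch the selected endpoints or their neighbors in either path. This yields $\ell\ge(u-6)_+/16$ selected edges. Each selected endpoint has exactly three other incident edges, counted over both paths, and all three lead to unselected vertices.

Condition on the frequencies at the unselected vertices. The expectation then factors over the selected edges. By (6), Hölder's inequality and (5), a selected edge and its six adjacent edges contribute at most $\beta\cdot c\beta^{11/4}$ in absolute value.

There remain $2(r-1)-7\ell$ edges and the four end factors. Applying Cauchy–Schwarz between the two paths, and then (7), gives
$$|I_\pi|\le(c\beta^{15/4})^\ell\,\chi_x\chi_y\,\beta^{r-3/2-7\ell/2}=\chi_x\chi_y\,\beta^{r-3/2}(c\beta^{1/4})^\ell .$$

*Step 4: Summation.* A permutation with $u$ broken edges is determined by these edges and by an order and orientation of the resulting $u+1$ blocks. There are at most $\binom{r-1}u(u+1)!\,2^{u+1}\le2(4k)^u$ of them. For large $m$ we have $4k(c\beta^{1/4})^{1/16}\le1/2$, so
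$$\sum_\pi|I_\pi|\le ck^6\chi_x\chi_y\,\beta^{r-3/2}.$$
The variance is thus at most
$$ck^6\chi_x\chi_y\,\beta^{-3/2}\sum_{r\ge1}\binom jr^2\Big(\frac2{m\beta}\Big)^r.$$
Since $m\beta\ge2$ and $\sum_r\binom jr^2\le4^j$, the lemma follows. ∎

We now prove the theorem.

*The polynomials.* The functions $f_t(u^2)/u$ and $f_t(u^2)/u^2$ vanish near 0 and have Lipschitz constants bounded in terms of $g$. By Jackson's theorem, a 1-Lipschitz function on $[-\sqrt B,\sqrt B]$ is within $O(\sqrt B/k)$ of a polynomial of degree $k$. Approximate the two functions within $\eta$ by an odd and an even polynomial, multiply these by $u$ and $u^2$ respectively, and substitute $z=u^2$. This gives (3) with $k=O(\sqrt B)$.

We choose the constant in the definition of $m$ so large that $k\le(\ln C)/25$.

Let $p$ be any of the polynomials $p_t,q_t$. Then $|p(Bz)|\le1+B$ on $[0,1]$, so its Chebyshev coefficients on this interval are at most $2(1+B)$ in absolute value. The absolute coefficients of the shifted Chebyshev polynomial of degree $j$ sum to at most $6^j$. Hence $\sum_j|\alpha_j|\le3(1+B)6^k$. By Lemma 3 and $144^k\le C^{1/5}$,
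$$\mathrm E\Big|\tfrac nC\big(\widehat p-p(CK')\big)_{xy}\Big|^2\le\widetilde O(144^kC^{-1/2})\,\chi_x\chi_y\le C^{-1/4}\chi_x\chi_y,\tag{8}$$
where $K'=QKQ$.

*The threshold.* Summing (8) along the diagonal shows that $\operatorname{tr}\widehat q_t=\operatorname{tr}q_t(CK')+o(C)$ for all $t$, with probability $1-o(1)$. By (3), replacing $q_t$ with $f_t$ changes this trace by at most $\eta C$. Since $Q$ has corank at most $2m$, eigenvalue interlacing shows that replacing $K'$ with $K$ changes it by at most a further $2m=o(C)$.

The least candidate $t$ above $C\lambda_{C+1}$ satisfies $f_t(CK)=\Pi$. The selected $t$ therefore has $|\operatorname{tr}f_t(CK)-C|\le3\eta C$.

Every candidate satisfies $t\ge C\lambda_{C+1}$ or $t+g/2\le C\lambda_C$. In either case $f_t(CK)-\Pi$ is semidefinite with norm at most 1. Consequently, the selected $t$ satisfies
$$|f_t(CK)-\Pi|_F^2\le3\eta C .$$

*The bias.* The matrix $(I+CK)^{-1}-(I+CK')^{-1}$ has rank at most $4m$ and norm at most 1. Also, $f_t(z)$ is a $(13/g)$-Lipschitz function of $1/(1+z)$. For symmetric matrices $X,Y$, expanding in the two eigenbases gives $|\phi(X)-\phi(Y)|_F\le\operatorname{Lip}(\phi)|X-Y|_F$. Hence $|f_t(CK)-f_t(CK')|_F=o(\sqrt C)$.

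By (3), $|f_t(CK')-p_t(CK')|_F\le\eta\sqrt C$. Combining the three bounds,
$$|p_t(CK')-\Pi|_F\le3\sqrt{\eta C}.\tag{9}$$

*All partitions at once.* Call $x$ *heavy* if $\chi_x>C^{1/20}$. Heavy points form an $o(1)$ fraction of the data. Call a pair $(x,y)$ of points that are not heavy *bad* if, for some candidate $t$, the median of the values $\frac nC(\widehat p_t)_{xy}$ differs from $\frac nCp_t(CK')_{xy}$ by more than $\eta$.

By (8), a single batch makes such an error with probability at most $C^{-1/8}$. The median fails only if nine batches do, so a pair is bad with probability $O(C^{-9/8})$. With probability $1-o(1)$, there are thus $o(n^2/C)$ bad pairs.

For any partition $Z$, the numbers $(P_Z)_{xy}/n$ form a probability distribution on pairs with uniform marginals. Pairs that contain a heavy point have mass $o(1)$. By Cauchy–Schwarz and $|P_Z|_F=\sqrt C$, so do the bad pairs.

Since $\Pi\preceq(C/g)K$, every entry of $\frac nC\Pi$ lies in $[-1/g,1/g]$. Clipping therefore never increases the error, and it limits the error to $2/g$. Using (9),
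$$\Big|\tfrac1n\operatorname{tr}(P_ZS)-F(Z)\Big|\le\eta+\frac{|P_Z|_F\,|p_t(CK')-\Pi|_F}C+o(1)\le5\sqrt\eta=\frac\varepsilon2$$
for all $Z$ simultaneously. The total failure probability is at most $\delta/2+o(1)$, and no estimate depends on $n$ or $d$. ∎

### Proof of Theorem 2

Set
$$L=\lceil4/\varepsilon\rceil,\quad T=16L/\varepsilon,\quad k=\lceil\ln C\rceil,\quad b=T+4Tk^2,\quad M=\lfloor C/b\rfloor .$$
Choose a constant $s>0$ so small that, with $\gamma=s/(25T^2)$,
$$9Ls\le R^2\qquad\text{and}\qquad17Ls^2\le\varepsilon\gamma/20.\tag{10}$$
We prove the theorem with $g=\gamma/2$, for all $m\le M/20$. Note that $M=\Theta(C/\ln^2C)$.

**Lemma 4:** There are positive measures $\nu_+,\nu_-$ on $[1,b]$ whose moments of orders $1,\dots,k$ agree, whose first moment is at most 2, and whose masses satisfy
$$1\le|\nu_+|\le1+2/T,\qquad1/T\le|\nu_-|\le2/T.$$

*Proof:* Let $T=z_0<\dots<z_k=b$ be the extremal points of the Chebyshev polynomial of degree $k$ on $[T,b]$. Let $\omega_i$ be the value at 1 of the $i$-th Lagrange basis polynomial for these nodes. Then $q(1)=\sum_i\omega_iq(z_i)$ whenever $\deg q\le k$.

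The product formula shows that $\omega_0\ge1$ and that the signs of the $\omega_i$ alternate. Hence $\sum_i|\omega_i|$ is the absolute value of that Chebyshev polynomial at 1. Since
$$1+\frac{2(T-1)}{b-T}\le1+\frac1{2k^2}\le\cosh(1/k),$$
this value is at most $\cosh1<2$. The measures
$$\nu_+=\delta_1+\sum_{\omega_i<0}\frac{|\omega_i|}{z_i}\delta_{z_i},\qquad\nu_-=\sum_{\omega_i>0}\frac{\omega_i}{z_i}\delta_{z_i}$$
therefore satisfy the stated bounds. Taking $q(z)=z^{j-1}$ shows that their $j$-th moments agree. ∎

**The data set.** Fix a hidden axis $h\in[L]$. Give each of $C-1$ coordinates an *axis* in $[L]$ and a *strength* in $[1,b]$, as follows.

- Each axis receives $M$ *masking* coordinates of strength $b$.
- Every other coordinate draws its axis and strength independently, from the probability measure proportional to $\nu_+$ on axis $h$ and to $\nu_-$ on each of the other axes. The normalizing constant lies in $[1,2]$.

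Let $D_l$ be the number of coordinates on axis $l$. Let $\Sigma_l$ be the $D_l\times D_l$ diagonal matrix with entry $sz/C$ for a coordinate of strength $z$. Draw independent points $y_{l,1},\dots,y_{l,C}\sim\mathcal N(0,\Sigma_l)$, and let $G_l$ be their Gram matrix.

Finally, let $d=C^4$, and let $\Phi$ be an independent $d\times(C-1)$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries. The data set consists of the $n=C^L$ points
$$\Phi\,(y_{1,i_1},\dots,y_{L,i_L}),\qquad(i_1,\dots,i_L)\in[C]^L .$$
Let $Z_l$ be the partition by the value of $i_l$, and put $F_l(Z)=\operatorname{tr}(P_ZP_{Z_l})/C$.

**Lemma 5:** With probability $1-o(1)$, the data set belongs to $\mathcal D(C,\gamma/2,R)$, has $\lambda_{C+1}\le\varepsilon\lambda_C$, and satisfies $|F(Z)-F_h(Z)|\le\varepsilon/4$ for every $Z$.

*Proof:* All estimates below hold with probability $1-o(1)$. We use the fact that the singular values of an $N\times D$ standard Gaussian matrix, $N\ge D$, lie within $\sqrt D+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [21]. By Lemma 4 and Chebyshev's inequality,
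$$\operatorname{tr}\Sigma_l\le4s,\qquad\frac{D_l}C\le1-\frac1{2T}+o(1),\qquad\frac{D_h}C\ge1-\frac\varepsilon8-o(1).\tag{11}$$

*Step 1: One axis.* We drop the index $l$. Since $\|\Sigma\|=\widetilde O(1/C)$, we have $\|G\|=\widetilde O(1)$. Gaussian and chi-square tail bounds give, uniformly over $i\ne j$,
$$G_{ii}=\operatorname{tr}\Sigma+\widetilde O(C^{-1/2}),\qquad G_{ij}=\widetilde O(C^{-1/2}),\qquad y_i^\top\Sigma y_i=\operatorname{tr}\Sigma^2+\widetilde O(C^{-3/2}).$$
Let $\Psi_{ij}=\langle y_iy_i^\top-\Sigma,\ y_jy_j^\top-\Sigma\rangle$ for $i\ne j$, and $\Psi_{ii}=0$. Taylor expansion gives
$$e^{G_{ij}}=1+\tfrac12\operatorname{tr}\Sigma^2+G_{ij}+\tfrac12\Psi_{ij}+\widetilde O(C^{-3/2})\qquad(i\ne j).$$

To bound $\Psi$, expand $\mathrm E\operatorname{tr}\Psi^4$. The covariance operator of $yy^\top$ is $X\mapsto2\Sigma X\Sigma$ on symmetric matrices. A term with four distinct indices equals the trace of its fourth power, which is at most $16(\operatorname{tr}\Sigma^4)^2=\widetilde O(C^{-6})$. Each of the $O(C^3)$ other terms is at most $\mathrm E\Psi_{12}^4=\widetilde O(C^{-4})$. Thus $\mathrm E\operatorname{tr}\Psi^4=\widetilde O(1/C)$ and $\|\Psi\|=o(1)$.

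On the diagonal, use $0\le e^u-1-u\le u^2$ for $0\le u\le1$. With $J=\mathbf 1\mathbf 1^\top/C$, we obtain
$$[e^{G_{ij}}]=\big(1+\tfrac12\operatorname{tr}\Sigma^2\big)CJ+G+E,\qquad\|E\|\le16s^2+o(1).\tag{12}$$

Let $\Pi_l$ project onto the span of $\mathbf 1$ and the range of $G_l$. Every strength is at least 1, so $J+G_l\succeq\frac sC[\mathbf 1,N_l][\mathbf 1,N_l]^\top$, where $N_l$ is the $C\times D_l$ standard Gaussian matrix of standardized coordinates. By rotation invariance, the singular values of $[\mathbf 1,N_l]$ can be coupled to within $o(\sqrt C)$ of those of a standard Gaussian matrix of the same shape. By (11), the least of them is at least $\sqrt C/(5T)$. Hence
$$\operatorname{rank}\Pi_l=D_l+1,\qquad J+G_l\succeq\gamma\Pi_l.\tag{13}$$

*Step 2: The grid.* For a $C\times C$ matrix $X$, write $X^{(l)}=J\otimes\cdots\otimes X\otimes\cdots\otimes J$, with $X$ in position $l$. Let $J_n=J^{\otimes L}$. Then $P_{Z_l}=I^{(l)}$, and
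$$\Pi^\circ=J_n+\sum_l(\Pi_l-J)^{(l)}$$
is an orthogonal projection of rank $1+\sum_lD_l=C$.

Before $\Phi$ is applied, squared distances are at most $8Ls+o(1)$. Since $\|\Phi^\top\Phi-I\|=O(C^{-3/2})$, the diameter is at most $R$ by (10), and applying $\Phi$ changes $K$ by $o(1/C)$ in operator norm.

Up to this change, $K$ is the tensor product of the matrices $\frac1C[e^{(G_l)_{ij}}]$, multiplied on both sides by $\sqrt\alpha\,\Lambda$. Here $\alpha=\exp(-\sum_l\operatorname{tr}\Sigma_l)\in[0.9,1]$, and $\Lambda=I+o(1)$ is diagonal.

Expand the tensor product using (12). Terms with two or more factors of the form $G_l+E_l$ have norm $\widetilde O(C^{-2})$. Therefore
$$\frac C\alpha K=\Lambda K_0\Lambda+E',\qquad K_0=(1+o(1))CJ_n+\sum_lG_l^{(l)},\qquad\|E'\|\le17Ls^2\le\frac{\varepsilon\gamma}{20}.$$

By (13), $K_0\succeq\sum_l(J+G_l)^{(l)}\succeq\gamma\Pi^\circ$, and $K_0$ has the same range as $\Pi^\circ$. Thus $\Lambda K_0\Lambda$ has rank $C$, its least nonzero eigenvalue is at least $\gamma-o(1)$, and its range projection is $\Pi'=\Pi^\circ+o(1)$. Weyl's inequality gives
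$$\frac C\alpha\lambda_C\ge0.9\gamma,\qquad\frac C\alpha\lambda_{C+1}\le\frac{\varepsilon\gamma}{20},$$
which proves both eigenvalue claims.

*Step 3: The score.* The identity $(I-\Pi')\frac C\alpha K\Pi=(I-\Pi')E'\Pi$ gives $\|(I-\Pi')\Pi\|\le\varepsilon/18$. The two projections have equal rank, so $\|\Pi-\Pi^\circ\|\le\varepsilon/10$.

Both $\Pi^\circ$ and $I^{(h)}$ are obtained from $\Pi_h^{(h)}$ by adding a projection of rank $C-D_h-1$. By (11),
$$|F(Z)-F_h(Z)|\le\frac\varepsilon{10}+\frac{C-D_h-1}C\le\frac\varepsilon4 .\qquad∎$$

**Lemma 6:** If $m\le M/20$, the observations of any sketching algorithm under two hidden axes $h,h'$ have total variation distance $o(1)$, uniformly over the algorithm.

*Proof:* *Step 1: Reduction to Wishart matrices.* Factor $W=W_0W_1$, where $W_0$ has $m$ orthonormal columns. Then $\Omega=\sqrt d\,\Phi^\top W_0$ is a standard Gaussian matrix independent of $W$. Let $\Omega_l$ consist of its rows on axis $l$.

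The observations are a function of $W$ and the vectors $\Omega_l^\top y_{l,i}$. Given $\Omega$ and the axes and strengths, these vectors are independent with laws $\mathcal N(0,\Omega_l^\top\Sigma_l\Omega_l)$. It therefore suffices to compare the joint laws of the $L$ matrices
$$\frac C{sb}\,\Omega_l^\top\Sigma_l\Omega_l=\sum_{i\text{ on axis }l}\frac{z_i}b\,\zeta_i\zeta_i^\top,$$
where $z_i$ is the strength of coordinate $i$ and the $\zeta_i$ are independent $\mathcal N(0,I_m)$ vectors.

Let $\mathsf P_z$ be the law of $\sum_{i=1}^M\zeta_i\zeta_i^\top+\frac zb\zeta_0\zeta_0^\top$. Define the signed measures
$$\sigma=\nu_+-\nu_--(|\nu_+|-|\nu_-|)\delta_0,\qquad\Delta=\int\mathsf P_z\,d\sigma(z).$$
Write $\|\cdot\|_1$ for the total variation norm. By Lemma 4, $\sigma$ annihilates all polynomials of degree at most $k$, and $\|\sigma\|_1\le4$.

Switch the random coordinates from hypothesis $h$ to $h'$ one at a time. For the masking coordinates together with the one being switched, the joint law on axes $h,h'$ changes by $\Delta\otimes\mathsf P_0-\mathsf P_0\otimes\Delta$, divided by the normalizing constant. In this difference, the remaining axes contribute a common product factor. Adding the independent contributions of the other coordinates cannot increase the norm. The total change is therefore at most $2C\|\Delta\|_1$.

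*Step 2: Bounding $\Delta$.* Let $\theta$ be uniform on the unit sphere of $\mathbb R^{M+1}$. Given $\theta$, let $\Gamma$ have $m$ independent columns with law $\mathcal N(0,I-u\theta\theta^\top)$. For $u=1-z/b$, the matrix $\Gamma^\top\Gamma$ has law $\mathsf P_z$.

For $0\le u<1$, let $\mathcal R_u$ be the density of $\Gamma$ relative to a standard Gaussian matrix. Let $\theta'$ be an independent copy of $\theta$. A Gaussian integral, with the left expectation under the standard Gaussian law, gives
$$\mathrm E\,\mathcal R_u\mathcal R_{u'}=\mathrm E\big(1-uu'\langle\theta,\theta'\rangle^2\big)^{-m/2}=\sum_{j\ge0}\frac{(1/2)_j}{j!}\,r_j\,(uu')^j,\qquad r_j=\prod_{i=0}^{j-1}\frac{m+2i}{M+1+2i},$$
where $(1/2)_j\le j!$ is a rising factorial.

Put $u=\rho(1-z/b)$ with $\rho<1$, and integrate both variables against $\sigma$. The terms with $j\le k$ vanish. Hence the $L^2$ norm of $\int\mathcal R_u\,d\sigma$, and so also its $L^1$ norm, is at most $4(\sum_{j>k}r_j)^{1/2}$. Total variation is lower semicontinuous under weak convergence, so letting $\rho\uparrow1$ gives the same bound for $\|\Delta\|_1$.

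The identity $(M-m-1)r_j=(M-1+2j)r_j-(M+1+2j)r_{j+1}$ telescopes. Since $m\le M/20$ and $k=o(M)$, it yields
$$\sum_{j>k}r_j\le\frac{M+2k+1}{M-m-1}\,r_{k+1}\le2\cdot16^{-k-1}.$$
Thus $2C\|\Delta\|_1\le4C\cdot4^{-k}=o(1)$, because $k\ge\ln C$. ∎

We now prove the theorem. The matrix $\sum_lI^{(l)}-(L-1)J_n$ is an orthogonal projection. Every partition therefore satisfies
$$\sum_lF_l(Z)\le1+\frac{L-1}C .$$
Let $Z$ be the output of the algorithm, and let $\mathrm E_h$ denote expectation under hidden axis $h$. Each $F_l(Z)$ depends only on the output. By Lemma 6,
$$\frac1L\sum_h\mathrm E_hF_h(Z)\le\frac1L\,\mathrm E_1\sum_hF_h(Z)+o(1)\le\frac\varepsilon4+o(1).$$

Choose $h$ with $\mathrm E_hF_h(Z)\le\varepsilon/4+o(1)$. The event of Lemma 5 depends only on the construction of the data and has probability $1-o(1)$. Conditioned on this event, the expected score is at most $\varepsilon/2+o(1)$. Some data set in the event thus has $\mathrm E\,F(Z)\le\varepsilon$ over the randomness of the algorithm. On that data set, $F^*\ge F(Z_h)\ge1-\varepsilon/4$, and Lemma 5 gives the remaining claims. ∎
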